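\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Exp}{\operatorname{\mathbb{E}}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Rbar}{\bar{\mathcal{R}}}
\newcommand{\Iaa}{I_{\mathrm{aa}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for the Hybrid Acceleration\\ of Variance Reduced Stochastic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
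The hybrid scheme of Sadeghi and Giselsson inserts safeguarded acceleration steps into a variance reduced method such as SAGA or L--SVRG. Their main theorem asserts almost sure convergence of the iterates for every nonnegative merit function whose decay forces the residual to zero. In this generality the assertion is false: we give a two--dimensional example with unbounded iterates.

We then give a short proof of a corrected theorem, keeping the original problem class, samplings and step sizes. The unchanged algorithm converges almost surely for the merit function that its authors use, and for any function comparable to a power $\theta\in(0,2]$ of it. For all other merit functions of the original statement, it converges once one safeguard is tightened. The proof rests on a single one--step inequality and the Robbins--Siegmund theorem.
\end{abstract}

\section{Introduction}
This paper concerns the convex composite problem
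\begin{equation}\label{eq:problem}
 \underset{x\in\reals^d}{\text{minimize}}\quad F(x)+g(x),\qquad F=\tfrac1N\sum_{i=1}^N f_i,
\end{equation}
in which the $f_i$ are smooth and $g$ need not be.

Variance reduced methods such as SAGA \cite{saga} and L--SVRG \cite{lsvrg} solve \eqref{eq:problem} by correcting a sampled gradient with stored ones. They are commonly analyzed through a weighted distance from the iterate and the stored gradients to their optimal values \cite{davis,hofmann,morin}. Their iterates are known to converge almost surely (a.s.) without strong convexity \cite{davis,poon}.

Sadeghi and Giselsson \cite{SG} let an arbitrary acceleration method, for instance Anderson acceleration or limited--memory BFGS, propose the next iterate. A proposal is accepted if its merit is below a summable threshold and the length of the step is at most a multiple of the merit of the current point. Their main result, \cite[Theorem 5.2]{SG}, states that the iterates converge a.s.\ to a solution. The only proof of it that we know is the original one.

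That proof has a gap. In \cite[Appendix A.6]{SG}, the first safeguard is said to make the merits summable at the points where accepted steps \emph{start}. The safeguard only controls the points where they \emph{end}, and arbitrarily many stochastic steps can separate one endpoint from the next starting point. The deterministic schemes in \cite{supermann,zhang} avoid this difficulty because they test the residual at the current point. We show that the gap cannot be closed under the printed hypothesis on the merit function, since the theorem is then false. We therefore prove a corrected statement, which includes the algorithm and merit function actually used in \cite{SG}.

Our approach is to write the usual Lyapunov inequality with an arbitrary reference point, and to use it twice. With a solution as reference point, it gives a decrease proportional to the squared residual. Convergence under summable acceleration steps follows in a few lines. This replaces the whole argument of \cite{SG}: we need no separate convergence proof for the basic method, no maximal monotonicity, no preliminary boundedness argument, and only one cluster point. With a reference point that moves by proximal--gradient steps, the same inequality gives a function that is comparable to the squared residual and does not increase in expectation. The missing summability is then a telescoping sum.

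Several ingredients are borrowed. At a solution, the one--step inequality is that of \cite[Theorem 5.1]{SG} with two terms dropped; see also \cite{davis,morin}. The closing argument, with a countable dense set and one cluster point, is that of Combettes and Pesquet \cite[Proposition 2.3]{CP}. Our two estimates are stochastic counterparts of the Fej\'er inequality and the monotonicity of the residual for averaged iterations, see \cite{supermann}. Comparing a stochastic trajectory with a deterministic one is a familiar device, used recently in \cite{kim}, and paying for squared gradient increments by cocoercivity occurs in the analysis of SARAH \cite{sarah}. We have not seen Theorem~\ref{thm:basic}(ii) or the counterexample elsewhere.

Section~\ref{sec:prelim} lists the standard facts that we use. Sections~\ref{sec:basic} and~\ref{sec:hybrid} describe the basic method and the hybrid scheme. The theorems are stated in Section~\ref{sec:results}, the counterexample is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} concludes. The theorems are proved in Appendix~A.

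\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm and $\zer\mathcal R$ for the zero set of a map $\mathcal R$. For $y=(y_1,\dots,y_N)\in(\reals^d)^N$, the mean of the blocks is $\bar y=\frac1N\sum_i y_i$.

If $f:\reals^d\to\reals$ is convex with $L$-Lipschitz gradient, then $\nabla f$ is \emph{cocoercive} \cite[Corollary 18.17]{BC}:
\[
 \inpr{\nabla f(x)-\nabla f(u)}{x-u}\ge\tfrac1L\norm{\nabla f(x)-\nabla f(u)}^2 .
\]
If $g$ is closed, convex and proper and $\lambda>0$, the map $P=\prox_{\lambda g}$, which sends $v$ to the minimizer of $g+\frac1{2\lambda}\norm{\cdot-v}^2$, is \emph{firmly nonexpansive} \cite[Proposition 12.28]{BC}:
\[
 \norm{Px-Pu}^2\le\norm{x-u}^2-\norm{x-u-(Px-Pu)}^2 .
\]
From probability we need the following theorem, in which $\Exp_k$ is conditional expectation given $\mathcal F_k$.

\begin{lemma}[Robbins--Siegmund {\cite[Theorem 1]{RS}}]\label{lem:RS}
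Let $X_k,\mu_k,\eta_k,\nu_k$ be nonnegative random variables adapted to a filtration $(\mathcal F_k)$, with
$\Exp_kX_{k+1}\le(1+\mu_k)X_k+\eta_k-\nu_k$ for all $k$. Then, a.s.\ on the event $\{\sum_k(\mu_k+\eta_k)<\infty\}$, the sequence $(X_k)$ has a finite limit and $\sum_k\nu_k<\infty$.
\end{lemma}

\section{Problem formulation and basic method}\label{sec:basic}
The hypotheses on \eqref{eq:problem} are those of \cite{SG}.

\begin{assumption}\label{ass}
Each $f_i:\reals^d\to\reals$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$. The function $g:\reals^d\to\reals\cup\{+\infty\}$ is proper, closed and convex. The set $\mathcal X^\star$ of minimizers is not empty.
\end{assumption}

Fix a step size $\lambda>0$. For a primal--dual point $z=(x,y)\in\reals^d\times(\reals^d)^N$, put
\begin{gather*}
 Hx=(\nabla f_1(x),\dots,\nabla f_N(x)),\qquad Tx=\prox_{\lambda g}(x-\lambda\nabla F(x)),\\
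 \Rbar z=\big(x-\prox_{\lambda g}(x-\lambda\bar y),\ y-Hx\big).
\end{gather*}
The residual map $\Rbar$ is Lipschitz, being built from Lipschitz maps by sums and compositions. By Fermat's rule, $Tx=x$ if and only if $x\in\mathcal X^\star$. Thus
\begin{equation}\label{eq:zeros}
 \Rbar(x,Hx)=(x-Tx,0),\qquad \zer\Rbar=\{(x,Hx):x\in\mathcal X^\star\}.
\end{equation}

A step of the \emph{basic method} draws an index $\iota\in\{1,\dots,N\}$ and bits $\varepsilon_1,\dots,\varepsilon_N\in\{0,1\}$, with $\mathbb P(\iota=i)=p_i>0$ and $\mathbb P(\varepsilon_i=1)=\rho_i>0$. Their joint law is otherwise arbitrary. The step takes $z$ to $z'=(x',y')$, where
\begin{equation}\label{eq:basic}
 G=\frac{\nabla f_\iota(x)-y_\iota}{Np_\iota}+\bar y,\qquad
 x'=\prox_{\lambda g}(x-\lambda G),\qquad
 y_i'=y_i+\varepsilon_i(\nabla f_i(x)-y_i).
\end{equation}
In SAGA, $\varepsilon_i=1$ exactly when $\iota=i$. In L--SVRG, all the bits equal one independent coin toss. As in \cite{SG}, we measure distances and residuals by
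\[
 \norm{z}_\Gamma^2=\norm{x}^2+\sum_{i=1}^N\gamma_i\norm{y_i}^2,\qquad
 \gamma_i=\frac{\lambda}{N\rho_iL_i},\qquad r(z)=\norm{\Rbar z}_\Gamma .
\]

\section{Hybrid acceleration scheme}\label{sec:hybrid}
Algorithm~\ref{alg} is the scheme of \cite{SG}, run without a stopping rule.\footnote{Our $j$ is $k_{\mathrm{aa}}+1$ in the notation of \cite{SG}. The listing there increments $k_{\mathrm{aa}}$ twice per accepted step, while the text increments it once. Our proofs and the counterexample hold under both readings.} The acceleration method $\mathcal A$ may be any deterministic rule that computes a point from the past of the run.

\begin{algorithm}[ht]
\caption{Hybrid acceleration scheme of \cite{SG}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $z^0$, a merit function $V$, a rule $\mathcal A$, constants $C,D,\delta>0$, an integer $K_0\ge1$
\State $k\gets0$, $j\gets1$
\Loop
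 \State obtain a candidate $z^+$ from $\mathcal A$
 \If{\eqref{eq:safe1} and \eqref{eq:safe2} hold}
  \State $z^{k+1}\gets z^+$, $k\gets k+1$, $j\gets j+1$
 \Else
  \State repeat $K_0$ times: compute $z^{k+1}$ from $z^k$ by \eqref{eq:basic}, then $k\gets k+1$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Safeguard conditions and merit function.}
With the summable thresholds $\tau_j=CV(z^0)j^{-(1+\delta)}$, the two tests are
\begin{align}
 V(z^+)&\le\tau_j,\label{eq:safe1}\\
 \norm{z^+-z^k}_\Gamma&\le DV(z^k).\label{eq:safe2}
\end{align}
Call $V:\reals^{(N+1)d}\to[0,\infty)$ \emph{admissible} if $r$ tends to zero along every sequence along which $V$ does. This is the hypothesis on $V$ in \cite[Theorem 5.2]{SG}. The merit function adopted in that paper, and used in its experiments, is $V=r$.

\section{Convergence results}\label{sec:results}
Throughout this section and the appendix, Assumption~\ref{ass} holds and the step size satisfies the condition of \cite{SG},
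\begin{equation}\label{eq:step}
 0<\lambda<\min_i\frac{Np_i}{2L_i}.
\end{equation}

\paragraph{Notation.}
Attach to each $k$ an independent copy of $(\iota,\varepsilon_1,\dots,\varepsilon_N)$, to be used if step $k$ is a basic step. Let $\mathcal F_k$ be generated by the copies with index less than $k$. Each $z^k$ takes finitely many values, so every real function of it is integrable. Let $\Iaa$ be the set of $k$ for which $z^{k+1}$ is an accepted candidate, and put
\[
 \chi_k=\mathbf 1_{\{k\in\Iaa\}},\qquad
 \sigma_k=\chi_k\norm{z^{k+1}-z^k}_\Gamma,\qquad S=\sum_{k\ge0}\sigma_k .
\]
Thus $S$ is the total length of the accepted steps. Acceptance is decided before sampling, so $\chi_k$, $\chi_kz^{k+1}$ and $\sigma_k$ are $\mathcal F_k$-measurable. For nonnegative functions, $U\asymp U'$ means that $c_1U'\le U\le c_2U'$ everywhere, for some constants $c_1,c_2>0$.

\medskip
The first theorem contains all that we need about the basic method. It is proved in Appendix~\ref{app:basic}.

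\begin{theorem}\label{thm:basic}
Let $z'$ be obtained from $z$ by \eqref{eq:basic}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $c>0$ such that, for all $z$ and all $z^\star\in\zer\Rbar$,
\[
 \Exp\norm{z'-z^\star}_\Gamma^2\le\norm{z-z^\star}_\Gamma^2-c\,r(z)^2 .
\]
\item There is a function $W\asymp r^2$ such that $\Exp W(z')\le W(z)$ for all $z$.
\end{enumerate}
\end{theorem}

The second is the corrected form of \cite[Theorem 5.2]{SG}. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $V$ be admissible. Almost surely on the event $\{S<\infty\}$, the iterates of Algorithm~\ref{alg} converge to a random point $z^\infty=(x^\infty,y^\infty)\in\zer\Rbar$. In particular,
\[
 x^k\to x^\infty\in\mathcal X^\star\qquad\text{and}\qquad y_i^k\to\nabla f_i(x^\infty)\quad(i=1,\dots,N).
\]
In each of the following cases $\Exp S<\infty$, and this convergence holds with probability one.
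\begin{enumerate}[label=\textup{(\alph*)}]
\item The algorithm is unchanged and $V=r$, or more generally $V\asymp r^\theta$ with $0<\theta\le2$.
\item $V$ is any admissible function, and the right-hand side of \eqref{eq:safe2} is replaced by $D\min\{V(z^k),\tau_j\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The unjustified claim in \cite{SG} is that $\sum_{k\in\Iaa}V(z^k)<\infty$. By \eqref{eq:safe2}, it implies $S<\infty$. The first assertion of Theorem~\ref{thm:main} therefore covers every case in which that claim is true. Theorem~\ref{thm:basic}(ii) is used only to prove the claim in case (a).
\end{remark}

\section{A counterexample}\label{sec:example}
Admissibility alone does not give convergence of the unchanged algorithm, even for a well-behaved merit function.

\begin{proposition}\label{prop:example}
There is an instance of Algorithm~\ref{alg} that satisfies Assumption~\ref{ass} and \eqref{eq:step}, has a continuous admissible merit function vanishing exactly on $\zer\Rbar$, and has unbounded iterates with probability one.
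\end{proposition}

\begin{proof}
Take $d=2$, $N=1$, $f_1(s,t)=t^2/2$, $g=0$, $L_1=p_1=\rho_1=1$ and $\lambda=1/4$. Let $K_0=\delta=1$ and $C=D=4$. The basic step is deterministic, $\gamma_1=1/4$, and $\Rbar(x,y)=(y/4,\,y-\nabla f_1(x))$. Hence
\[
 V(x,y)=\norm{y}+\norm{y-\nabla f_1(x)}^{1/2}
\]
has the stated properties. For $j\ge1$, put $s_j=1+\frac12+\dots+\frac1j$ and
\[
 P_j=\big((s_j,j^{-2}),(0,j^{-2})\big),\qquad Q_j=\big((s_j,\tfrac34j^{-2}),(0,j^{-2})\big).
\]
A basic step takes $P_j$ to $Q_j$. Also $V(P_j)=j^{-2}$ and $V(Q_j)\ge1/(2j)$. Start from $z^0=P_1$, and let $\mathcal A$ propose $P_{j+1}$ whenever the first coordinate of the current point is $s_j$.

Suppose that the run is at $P_j$ after $j-1$ acceptances. The candidate $P_{j+1}$ passes \eqref{eq:safe1} under either reading of the counter, since $(j+1)^{-2}\le4(2j-1)^{-2}\le\tau_j$. If it fails \eqref{eq:safe2}, the run moves to $Q_j$ and the same candidate is proposed again. The vector $P_{j+1}-Q_j$ has at most three nonzero coordinates, each of modulus at most $1/j$, so
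\[
 \norm{P_{j+1}-Q_j}_\Gamma\le\sqrt3/j\le4V(Q_j),
\]
and the candidate is now accepted. By induction the run visits every $P_j$, and $s_j\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The convergence of the hybrid scheme follows from two properties of a basic step. In expectation, it reduces the squared distance to any solution by a multiple of the squared residual, and it does not increase a function comparable to the squared residual. Both come from one inequality. They justify the algorithm of \cite{SG} with the residual norm as merit function, over the whole original range of step sizes. For a merely admissible merit function the original theorem fails, and capping the accepted step lengths restores it.

\appendix
\section*{Appendix A}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{lemma}{0}

\subsection{A lemma for the proof of Theorem~\ref{thm:basic}}
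Put $\alpha_i=\rho_i\gamma_i=\lambda/(NL_i)$. Condition \eqref{eq:step} says that
\[
 \kappa:=\min_i\Big(\alpha_i-\frac{2\lambda^2}{N^2p_i}\Big)>0 .
\]

\begin{lemma}\label{lem:key}
Let $z=(x,y)$ and $u\in\reals^d$ be arbitrary. With $G$ and $z'$ as in \eqref{eq:basic}, set
\[
 a=Hx-Hu,\quad b=y-Hu,\quad h=G-\nabla F(u),\quad e=x-u-\lambda h-(x'-Tu).
\]
Then
\begin{align}
 \Exp\norm{z'-(Tu,Hu)}_\Gamma^2&\le\norm{z-(u,Hu)}_\Gamma^2-\kappa\big(\norm a^2+\norm b^2\big)-\Exp\norm e^2,\label{eq:key}\\
 \norm{Tx-Tu}^2&\le\norm{x-u}^2-\kappa\norm{Hx-Hu}^2.\label{eq:det}
\end{align}
\end{lemma}

\begin{proof}
We have $h=\frac{a_\iota}{Np_\iota}-\big(\frac{b_\iota}{Np_\iota}-\bar b\big)$, and the bracket has mean zero. Thus $\Exp h=\bar a$. Since centering does not increase a second moment,
\begin{equation}\label{eq:h}
 \lambda^2\Exp\norm h^2\le\sum_i\frac{2\lambda^2}{N^2p_i}\big(\norm{a_i}^2+\norm{b_i}^2\big)
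 \le\sum_i(\alpha_i-\kappa)\big(\norm{a_i}^2+\norm{b_i}^2\big).
\end{equation}
Cocoercivity gives $\lambda\inpr{x-u}{\bar a}\ge\sum_i\alpha_i\norm{a_i}^2$. Expanding the square, we get
\begin{equation}\label{eq:primal}
 \Exp\norm{x-u-\lambda h}^2\le\norm{x-u}^2-\sum_i\alpha_i\big(\norm{a_i}^2-\norm{b_i}^2\big)-\kappa\big(\norm a^2+\norm b^2\big).
\end{equation}
The vector $y_i'-\nabla f_i(u)$ equals $a_i$ with probability $\rho_i$ and $b_i$ otherwise, so
\begin{equation}\label{eq:dual}
 \Exp\sum_i\gamma_i\norm{y_i'-\nabla f_i(u)}^2=\sum_i\gamma_i\norm{b_i}^2+\sum_i\alpha_i\big(\norm{a_i}^2-\norm{b_i}^2\big).
\end{equation}
Firm nonexpansiveness gives $\norm{x'-Tu}^2\le\norm{x-u-\lambda h}^2-\norm e^2$. Adding \eqref{eq:primal} and \eqref{eq:dual} now proves \eqref{eq:key}.

For \eqref{eq:det}, choose $y=Hu$, so that $b=0$, and combine \eqref{eq:primal} with
$\norm{Tx-Tu}^2\le\norm{x-u-\lambda\bar a}^2\le\Exp\norm{x-u-\lambda h}^2$.
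\end{proof}

\subsection{Proof of Theorem~\ref{thm:basic}}\label{app:basic}
(i) By \eqref{eq:zeros}, $z^\star=(u,Hu)$ with $Tu=u$. Apply Lemma~\ref{lem:key} with this $u$. The dual part of $\Rbar z$ is $b-a$. Its primal part is
\[
 x-\prox_{\lambda g}(x-\lambda\bar y)=e+\lambda h+\big(x'-\prox_{\lambda g}(x-\lambda\bar y)\big),
\]
and the last bracket has norm at most $\lambda\norm{G-\bar y}=\lambda\norm{h-\bar b}$. So the primal part has norm at most $\norm e+2\lambda\norm h+\lambda\norm{\bar b}$. Squaring, taking expectations and using \eqref{eq:h}, we obtain
\[
 c\,r(z)^2\le\kappa\big(\norm a^2+\norm b^2\big)+\Exp\norm e^2,
\]
with $c>0$ depending only on $\lambda$, $N$ and the $L_i,p_i,\rho_i$. Insert this in \eqref{eq:key}.

\medskip\noindent
(ii) Let $M=\max_i\gamma_i^2/\kappa^2$ and define
\[
 \Phi(z,v)=\norm{z-(Tv,Hv)}_\Gamma^2+M\norm{v-Tv}^2,\qquad W(z)=\inf_{v\in\reals^d}\Phi(z,v).
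\]
Given $v$, put $u=Tv$, $b=y-Hu$ and $q=Hu-Hv$. Inequality \eqref{eq:det} for the pair $v,u$ reads $\norm{u-Tu}^2\le\norm{v-Tv}^2-\kappa\norm q^2$. Adding $M$ times this to \eqref{eq:key} gives
\begin{align*}
 \Exp W(z')\le\Exp\Phi(z',u)
 &\le\norm{x-Tv}^2+\sum_i\Big((\gamma_i-\kappa)\norm{b_i}^2-M\kappa\norm{q_i}^2\Big)+M\norm{v-Tv}^2\\
 &\le\norm{x-Tv}^2+\sum_i\gamma_i\norm{b_i+q_i}^2+M\norm{v-Tv}^2=\Phi(z,v).
\end{align*}
The second line uses Young's inequality, $-2\gamma_i\inpr{b_i}{q_i}\le\kappa\norm{b_i}^2+M\kappa\norm{q_i}^2$. Taking the infimum over $v$ yields $\Exp W(z')\le W(z)$.

It remains to check that $W\asymp r^2$. Let $\ell$ be a Lipschitz constant of $r$ for $\norm{\cdot}_\Gamma$. By \eqref{eq:zeros}, $r(v,Hv)=\norm{v-Tv}$. Hence, for every $v$,
\[
 r(z)\le\ell\norm{z-(Tv,Hv)}_\Gamma+(1+\ell)\norm{v-Tv}\le\Big(\ell+\frac{1+\ell}{\sqrt M}\Big)\Phi(z,v)^{1/2}.
\]
Conversely, $\norm{z-(x,Hx)}_\Gamma\le r(z)$ by the definition of $\Rbar$, so $\norm{x-Tx}=r(x,Hx)\le(1+\ell)r(z)$. It follows that $W(z)\le\Phi(z,x)\le\big((2+\ell)^2+M(1+\ell)^2\big)r(z)^2$. \qed

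\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Convergence on $\{S<\infty\}$.}
Fix $z^\star\in\zer\Rbar$ and put $X_k=\norm{z^k-z^\star}_\Gamma^2$. At an accepted step, $X_{k+1}\le(\sqrt{X_k}+\sigma_k)^2$, and $2\sqrt{X_k}\le1+X_k$. At a basic step, Theorem~\ref{thm:basic}(i) applies. Therefore
\[
 \Exp_kX_{k+1}\le(1+\sigma_k)X_k+\sigma_k+\sigma_k^2-c(1-\chi_k)r(z^k)^2 .
\]
Apply Lemma~\ref{lem:RS} for each $z^\star$ in a countable dense subset $Z_0$ of $\zer\Rbar$. For almost every outcome with $S<\infty$, we find that $\norm{z^k-z^\star}_\Gamma$ converges for all $z^\star\in Z_0$, and that $\sum_{k\notin\Iaa}r(z^k)^2<\infty$. Fix such an outcome.

If $\Iaa$ is finite, then $r(z^k)\to0$. If it is infinite, \eqref{eq:safe1} and admissibility give $r(z^{k+1})\to0$ along $\Iaa$. In both cases, since $(z^k)$ is bounded and $r$ is continuous, $(z^k)$ has a cluster point $z^\infty\in\zer\Rbar$. For every $z^\star\in Z_0$,
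\[
 \limsup_k\norm{z^k-z^\infty}_\Gamma\le\lim_k\norm{z^k-z^\star}_\Gamma+\norm{z^\star-z^\infty}_\Gamma=2\norm{z^\star-z^\infty}_\Gamma .
\]
By density, $z^k\to z^\infty$. The limit is measurable as a pointwise limit, and \eqref{eq:zeros} identifies its components. This argument did not use \eqref{eq:safe2}, so it also applies to the variant in (b).

\medskip\noindent
\emph{Case (a).}
Put $w=W^{\theta/2}$. By Theorem~\ref{thm:basic}(ii), $c_1w\le V\le c_2w$ for some $c_1,c_2>0$, and Jensen's inequality gives $\Exp w(z')\le w(z)$. Hence, for both kinds of step,
\[
 \Exp_kw(z^{k+1})\le w(z^k)-\chi_kw(z^k)+\chi_kw(z^{k+1}).
\]
Take expectations and sum over $k$. Since $w\ge0$, telescoping and \eqref{eq:safe1} give
\[
 \Exp\sum_{k\in\Iaa}w(z^k)\le w(z^0)+\Exp\sum_{k\in\Iaa}w(z^{k+1})\le w(z^0)+\frac1{c_1}\sum_{j\ge1}\tau_j<\infty .
\]
By \eqref{eq:safe2}, $S\le Dc_2\sum_{k\in\Iaa}w(z^k)$, so $\Exp S<\infty$.

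\medskip\noindent
\emph{Case (b).}
The $j$-th accepted step has length at most $D\tau_j$, so $S\le D\sum_j\tau_j<\infty$. \qed

\end{document}
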